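\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,natbib,enumitem}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\setlist[enumerate]{label={\rm(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathscr F}
\newcommand{\T}{\mathscr T}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\seeapp}{\noindent{\it Proof:} See appendix.\medskip}

\begin{document}
\title{\textbf{The Limits of Subgame Perfection\\ in Stochastic Timing Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.}
We ask how much subgame perfection adds to Nash equilibrium in the two-player timing games of Riedel and Steg. In a class that contains their market entry model and its asymmetric versions it adds nothing: every Nash equilibrium has the same payoffs and the same distribution of the end of the game as some subgame-perfect equilibrium. The class is given by continuous leader and follower payoffs, semimartingale leader payoffs, a mild condition on ties, a filtration that carries a Brownian motion, and a strict gain from waiting under a second-mover advantage. In an entry game, a rival who never wants to move first can thus remove any share of the leader's rent, although the whole rent survives in the limit from discrete time. The threats that achieve this are weakly dominated. However, dominated plans cannot in general be excluded without losing existence. We construct a deterministic game with continuous payoffs, one of them of unbounded variation, which has subgame-perfect equilibria and in which each of them uses a weakly dominated plan.

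\medskip
\noindent\textit{JEL subject classification:} C72, C73, D21, L13

\noindent\textit{MSC2020 subject classification:} 60G40, 91A11, 91A25, 91A55

\noindent\textit{Keywords:} timing games, subgame-perfect equilibrium, preemption, non-credible threats, weak dominance, real options

\section{Introduction}

The aim of this paper is to find out which outcomes of a stochastic timing game are ruled out by subgame perfection. \cite{RS} let a subgame begin at every stopping time. They require a plan from each player for each subgame, consistency of these plans over time, and equilibrium in all subgames. They then show that the preemption outcomes used in the theory of strategic real options meet these requirements. One would like to strengthen such results to say that the requirements also \emph{select} these outcomes, or at least that they remove Nash equilibria which rest on empty threats.\footnote{As usual, the follower's optimal reaction to the first move is built into the payoffs. A Nash equilibrium is an equilibrium of this reduced game at time $0$. Our question concerns the further subgames in which nobody has moved.}

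We show that no such strengthening is possible. Suppose that leader and follower payoffs are continuous, that leader payoffs are semimartingales, that ties satisfy a mild condition, and that the filtration carries a Brownian motion. If the game has a subgame-perfect equilibrium at all, then subgame perfection can only remove Nash outcomes in which a player ends the game alone while strictly preferring to be the follower (Theorem~\ref{thm:general}). In the usual investment models no Nash equilibrium has that feature, because it pays to wait under a second-mover advantage. Then the two concepts predict the same timing and the same payoffs (Theorem~\ref{thm:collapse}).

The reason is a threat that no subgame tests. Let one player plan to stop at every instant of a time interval, and let the other plan to stop at some hazard rate. If the first player prefers leading to following, a high enough rate makes delay unprofitable. Every subgame in the interval then ends at once, so the rate costs the second player nothing, however ruinous stopping would be. If the rate explodes at the end of the interval, later play becomes irrelevant, and the construction can be inserted into any equilibrium. It does not cover a leader who is exactly indifferent between the two roles. For that case we use a second threat, which is placed at the starting points of Brownian excursions and is therefore absent at every stopping time.

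The effect on predictions is large. In a market entry game with one efficient firm and one firm that never wants to lead, the efficient firm can be left with any share of its rent. Every positive share is obtained with stationary Markov strategies of the ordinary mixed kind. In discrete time the firm keeps the whole rent as the period length vanishes (Proposition~\ref{prop:entry}).

The natural remedy is to forbid weakly dominated plans. Our last result shows that this can leave nothing. There is a deterministic game with continuous payoffs that has subgame-perfect equilibria, but none without a weakly dominated plan (Theorem~\ref{thm:dominated}). One leader payoff in that game has unbounded variation.

Several ingredients come from earlier work. The extended strategies go back to \cite{FT}. Equilibria in which one player stops at once, because the other would soon stop with sufficient probability, are known for deterministic preemption games from \cite{HW}, and \cite{StegDGA} finds subgame-perfect equilibria of the Fudenberg--Tirole model in ordinary mixed strategies. In those games both players want to lead. A static relative of our construction is the continuous randomization by the high-cost firm in the Bertrand equilibria of \cite{Blume}. Stopping rates with a local time component appear in \cite{DGM22} for wars of attrition and in \cite{CO} for symmetric preemption games, where they are used on the path of play. The excursion set is the classical example of a progressive set that is not optional \citep{DM}.

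Concerning the strength of the equilibrium concept, \cite{StegGEB} gives sufficient conditions and some necessary conditions for subgame-perfect equilibria in a general investment model. \cite{DGM24} point out that the Nash equilibria of \cite{HZ} for wars of attrition are typically not subgame perfect. \cite{Rapsch} objects on conceptual grounds to describing a dynamic game by a stack of strategic forms. We know of no earlier result which shows that Nash and subgame-perfect outcomes coincide in this framework. That equilibria of infinite games in strategic form may require dominated actions is known from \cite{SS}, who therefore admit limits of undominated actions. This relaxation does not help in our example.

Section~\ref{sec:game} recalls the framework. Section~\ref{sec:main} contains the general results and Section~\ref{sec:examples} the examples. Proofs and two technical lemmas are in the appendix.

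\section{The timing game}\label{sec:game}

We use the model of \cite{RS} and refer to the numbering of its 2014 version. Throughout, $\{i,j\}=\{1,2\}$. The filtered probability space $(\Omega,\F,(\F_t),P)$ satisfies the usual conditions, and $\T$ is the set of its stopping times. The game ends when someone stops. If that happens at $t$, player $i$ receives $L^i_t$ as the sole stopper (leader), $F^i_t$ if only $j$ stops (follower), and $M^i_t$ if both stop. The following is assumed in the whole paper.

\begin{assumption}\label{asm:RS}
The processes $L^i$, $F^i$, $M^i$ are adapted, right-continuous and of class {\rm(D)}, and $F^i\ge M^i$. The payoff $M^i_\infty$ if nobody ever stops is integrable. We put $L^i_\infty=F^i_\infty=M^i_\infty$.
\end{assumption}

\subsection{Plans and payoffs}

\begin{definition}
A \emph{plan} of player $i$ for the subgame at $\vartheta\in\T$ is a pair $(G_i,\alpha_i)$ of $[0,1]$-valued processes such that, a.s.,
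\begin{enumerate}
\item $G_i$ is adapted, right-continuous, non-decreasing, and zero before $\vartheta$;
\item $\alpha_i$ is progressively measurable, and right-continuous where its value is in $(0,1)$;
\item $\alpha_i(t)>0$ implies $G_i(t)=1$.
\end{enumerate}
We put $G_i(0-)=0$, $G_i(\infty)=\alpha_i(\infty)=1$ and $\hat\tau_i=\inf\{t:\alpha_i(t)>0\}$.
\end{definition}

The payoffs of Definitions 2.8 and 2.9 in \cite{RS} can be described as follows. Given the state $\omega$, the players independently draw \emph{dates} from $G_1$ and $G_2$. The player with the earlier date leads. The extensions $\alpha_i$ matter only if both draw the same date $t$, in which case $t\le\hat\tau_1\wedge\hat\tau_2$. Let
\[
a_i=\alpha_i(t)\ \text{ if }t=\hat\tau_i,\qquad a_i=1\ \text{ if }t<\hat\tau_i .
\]
In such a \emph{tie}, player $i$ leads with probability $\lambda_i$ and both stop with probability $\lambda_M=1-\lambda_1-\lambda_2$. If $a_1\vee a_2=1$ or $a_1\wedge a_2>0$, then
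\begin{equation}\label{eq:tie}
\lambda_i=\frac{a_i(1-a_j)}{a_1+a_2-a_1a_2}.
\end{equation}
Otherwise the three probabilities are determined by the paths of $\alpha_1$ and $\alpha_2$ at and immediately after $t$. For that case we only need the inequality
\begin{equation}\label{eq:tiebound}
\lambda_i\le(1-a_j)(1-\lambda_j),
\end{equation}
which holds in every tie.\footnote{It is an equality under \eqref{eq:tie} and trivial if $a_j=0$. The remaining case is $0=a_i<a_j<1$, where $(1-a_j)\lambda_M=a_j\lambda_i$ by Lemma A.4 in \cite{RS}.}
This defines a payoff \emph{state by state}. Its conditional expectation given $\F_\vartheta$ is the payoff in the subgame.

\subsection{Equilibrium}

Two plans are an \emph{equilibrium at $\vartheta$} if no player can raise the conditional payoff with positive probability by using another plan. As plans can be pasted along events in $\F_\vartheta$, it is equivalent to compare unconditional expectations. A \emph{Nash equilibrium} is an equilibrium at $0$.

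\begin{definition}
A family of plans $(G^\vartheta_i,\alpha^\vartheta_i)_{\vartheta\in\T}$ is \emph{time-consistent} if for all stopping times $\vartheta\le\vartheta'\le\eta$, a.s.,
\[
1-G_i^\vartheta(t)=\bigl(1-G_i^\vartheta(\vartheta'-)\bigr)\bigl(1-G_i^{\vartheta'}(t)\bigr)\ \text{ for }t\ge\vartheta',
\qquad \alpha_i^\vartheta(\eta)=\alpha_i^{\vartheta'}(\eta),
\]
and if the plans for any two stopping times agree where these times agree. A \emph{subgame-perfect equilibrium} is a pair of time-consistent families that form an equilibrium at every $\vartheta\in\T$.
\end{definition}

\section{The role of subgame perfection}\label{sec:main}

The results of this section need some regularity.

\begin{assumption}\label{asm:reg}
For $i=1,2$:
\begin{enumerate}
\item $L^i$ and $F^i$ are continuous on $[0,\infty)$, and $L^i$ is a semimartingale;
\item\label{asm:tie} a.s., $M^j_t=F^j_t$ implies $L^i_t\le F^i_t$ for all $t$.
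\end{enumerate}
\end{assumption}

Part \ref{asm:tie} is void if simultaneous stopping is strictly worse than following. It also holds in investment models in which the follower reacts immediately whenever that is optimal, since then $M^j_t=F^j_t$ gives $L^i_t=M^i_t$. We say that the filtration \emph{carries a Brownian motion} if there is an $(\F_t)$-Brownian motion. It need not affect the payoffs.

\subsection{Threats that no subgame tests}

Our first result says that, starting from any subgame-perfect equilibrium, one can end the game at an arbitrary stopping time in several ways. The conditions refer only to the payoffs at that instant.

\begin{proposition}\label{prop:end}
Let Assumption~\ref{asm:reg} hold and let a subgame-perfect equilibrium be given. Let $\tau\in\T$, and partition $\{\tau<\infty\}$ into finitely many events in $\F_\tau$, each of one of the following types. All processes are evaluated at $\tau$.
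\begin{itemize}[leftmargin=3em]
\item[$(A_i)$] $L^i>F^i$. The payoffs are $(1-q)L^i+qF^i$ for $i$ and $F^j$ for $j$. Here $q\in[0,1)$ is a given $\F_\tau$-measurable variable that vanishes unless $L^j=F^j$.
\item[$(B_i)$] $L^i=F^i$, and the filtration carries a Brownian motion. The payoffs are $(F^1,F^2)$.
\item[$(P)$] $L^1>F^1$ and $L^2>F^2$. The payoffs are $(F^1,F^2)$.
\item[$(J)$] $M^1=F^1$ and $M^2=F^2$. The payoffs are $(F^1,F^2)$.
\item[$(N)$] No condition, and no payoffs are prescribed.
\end{itemize}
Then there are time-consistent plans for all $\vartheta\ge\tau$ that form an equilibrium at each such $\vartheta$. Except on events of type $(N)$, they end the subgame at $\tau$ immediately with the listed payoffs. If no type $(B_i)$ is used and the extensions of the given equilibrium are optional, then so are the new ones.
\end{proposition}

\seeapp

Types $(P)$ and $(J)$ are the familiar preemption and joint stopping equilibria. The point of the proposition is that types $(A_i)$ with $q=0$ and $(B_i)$ impose nothing on player $j$, whose threat forces $i$ to stop.

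\subsection{Nash outcomes that are subgame perfect}

Fix a Nash equilibrium $(G_1,\alpha_1),(G_2,\alpha_2)$. Its \emph{terminal time} is
\[
\tau=\inf\{t:G_1(t)\vee G_2(t)=1\}.
\]
The game may end earlier by randomization, but not later. We say that $\tau$ is \emph{reached} on
\[
R=\{\tau<\infty,\ G_1(\tau-)<1,\ G_2(\tau-)<1\},
\]
and that player $i$ \emph{ends the game alone} on
\[
K_i=\{\tau<\infty\}\cap\bigl(\{G_j(\tau)<1\}\cup\{G_j(\tau-)<1=G_i(\tau-)\}\bigr).
\]

\begin{definition}
A subgame-perfect equilibrium is \emph{equivalent} to the Nash equilibrium if its distribution functions for time $0$ equal $G_1,G_2$ on $[0,\tau)$, and if on $R$ it ends the game at $\tau$ with the same conditional payoffs.
\end{definition}

State by state, equivalent equilibria have the same distribution of the end of the game and the same expected payoffs given that time.\footnote{Our construction also preserves the probabilities of who stops, except possibly at $\tau$ when both players' conditional payoffs there are their follower payoffs.}

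\begin{theorem}\label{thm:general}
Let Assumption~\ref{asm:reg} hold and suppose that the game has a subgame-perfect equilibrium. Consider a Nash equilibrium with $L^i_\tau\ge F^i_\tau$ on $K_i$ for $i=1,2$. It is equivalent to a subgame-perfect equilibrium if
\begin{enumerate}
\item the filtration carries a Brownian motion, or
\item\label{thm:strict} $L^k_\tau\ne F^k_\tau$ on $\{\tau<\infty\}$ for $k=1,2$.
\end{enumerate}
In case \ref{thm:strict} the extensions can be taken optional if those of some subgame-perfect equilibrium are.
\end{theorem}

\seeapp

The condition on $K_i$ is automatic if it pays to wait out a second-mover advantage. Let $\rho_i(\vartheta)=\inf\{t\ge\vartheta:L^i_t\ge F^i_t\}$.

\begin{assumption}\label{asm:wait}
For $i=1,2$ and all stopping times $\vartheta\le\sigma\le\rho_i(\vartheta)$,
\[
E[F^i_\sigma\mid\F_\vartheta]>L^i_\vartheta\quad\text{on }\{\vartheta<\rho_i(\vartheta)\}.
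\]
\end{assumption}

\begin{remark}\label{rem:wait}
Given continuous $L^i$ and $F^i$, each of the following implies the condition for player $i$.
\begin{enumerate}
\item $F^i$ is a submartingale on every interval $[\vartheta,\rho_i(\vartheta)]$. Then $E[F^i_\sigma\mid\F_\vartheta]\ge F^i_\vartheta>L^i_\vartheta$. This is the situation in Section 4.2 of \cite{RS} and in the investment model of \cite{StegGEB}, who uses it to show that investing under a second-mover advantage is not optimal.
\item $L^i$ is a strict submartingale on $[0,\infty]$, i.e., $E[L^i_\sigma\mid\F_\vartheta]>L^i_\vartheta$ on $\{\sigma>\vartheta\}$. Here we use that $F^i\ge L^i$ on $[\vartheta,\rho_i(\vartheta)]$, strictly at $\vartheta$. This is the strict form of the hypothesis of Theorem 3.3 in \cite{RS}.
\end{enumerate}
\end{remark}

\begin{theorem}\label{thm:collapse}
Let Assumptions~\ref{asm:reg} and~\ref{asm:wait} hold and let the filtration carry a Brownian motion. Then subgame-perfect equilibria exist, and every Nash equilibrium is equivalent to one of them.
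\end{theorem}

\seeapp

\section{Examples}\label{sec:examples}

Section~\ref{sec:entry} measures the resulting indeterminacy in a standard model. Section~\ref{sec:concession} shows that the condition on $K_i$ cannot be dropped. Section~\ref{sec:dominated} shows what is lost by excluding dominated plans.

\subsection{Example: market entry against a harmless rival}\label{sec:entry}

We take the entry model from Section 4.2 of \cite{RS} with investment costs $0<I_1\le I_2$, as in \cite{PK}. The duopoly profit flow solves $dX=X(\mu\,dt+\nu\,dB)$ with $\nu>0$ and $X_0>0$. A monopolist earns $mX$ with $m>1$, and the discount rate is $r>\max(\mu,0)$. Let $\beta>1$ solve $\frac12\nu^2\beta(\beta-1)+\mu\beta=r$, and let $\kappa=1/(r-\mu)$. As follower, firm $i$ invests at the threshold $x_i=\beta I_i/((\beta-1)\kappa)>rI_i$. The payoffs are
\[
M^i_t=e^{-rt}(\kappa X_t-I_i),\qquad F^i_t=e^{-rt}f_i(X_t),\qquad L^i_t=e^{-rt}l_i(X_t),\qquad M^i_\infty=0,
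\]
where
\begin{align*}
f_i(x)&=\begin{cases}(\kappa x_i-I_i)(x/x_i)^\beta&\text{if }x<x_i,\\ \kappa x-I_i&\text{otherwise,}\end{cases}\\
l_i(x)&=\kappa x-I_i+(m-1)\kappa\bigl(x-x_j(x/x_j)^\beta\bigr)^+ .
\end{align*}

Theorem~\ref{thm:collapse} applies for all parameters. Indeed, $L^i$ is a continuous semimartingale by the It\^o--Tanaka formula. If $M^j=F^j$, then $X\ge x_j$ and $L^i=M^i$. If $L^i<F^i$, then $X<x_i$ because $L^i\ge M^i$, and $F^i$ is a uniformly integrable martingale until $X$ reaches $x_i$.

Now let $I_2\ge m\kappa x_1$. Then $l_2<0$ on $(0,I_2/\kappa)$ and $l_2(x)=\kappa x-I_2$ for $x\ge x_1$. Hence $l_2<f_2$ below $x_2$ and $l_2=f_2$ from there on, so firm 2 never has a first-mover advantage.

If firm 1 leads when $X$ first reaches $y\ge X_0$, it earns $X_0^\beta\varphi(y)$, where $\varphi(y)=l_1(y)/y^\beta$. On $(0,x_2]$ this function is $(m\kappa y-I_1)y^{-\beta}$ plus a constant, and beyond $x_2$ it is $(\kappa y-I_1)y^{-\beta}$. It therefore increases strictly from $-\infty$ up to the monopoly threshold $x^M=x_1/m$ and then decreases to $0$. As $l_1(x_1)>f_1(x_1)$, there is a unique $x^P<x^M$ with $\varphi(x^P)=f_1(x_1)/x_1^\beta$. We have $l_1<f_1$ on $(0,x^P)$ and $l_1>f_1$ on $(x^P,x^M]$. Suppose $X_0<x^P$. Then $F^1_0=X_0^\beta\varphi(x^P)$, and the \emph{rent} from leading at the best time is $X_0^\beta\varphi(x^M)-F^1_0>0$.

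\begin{proposition}\label{prop:entry}
Let $I_2\ge m\kappa x_1$ and $X_0<x^P$.
\begin{enumerate}
\item\label{entry:markov} For each $y\in(x^P,x^M]$ there is a subgame-perfect equilibrium in stationary Markov strategies, with $\alpha_1=\alpha_2=0$ on $[0,\infty)$, in which firm 1 leads when $X$ first reaches $y$.
\item\label{entry:set} The sets of Nash and of subgame-perfect equilibrium payoffs both equal
\[
\bigl[F^1_0,\,X_0^\beta\varphi(x^M)\bigr]\times\{F^2_0\}.
\]
\item\label{entry:opt} No subgame-perfect equilibrium with optional extensions gives firm 1 the payoff $F^1_0$.
\item\label{entry:disc} Suppose the firms can invest only at the dates $0,h,2h,\dots$. As $h\to0$, the payoff of firm 1 in any subgame-perfect equilibria of these discrete-time games converges to $X_0^\beta\varphi(x^M)$.
\end{enumerate}
\end{proposition}

\seeapp

The cost $I_2$ may be arbitrarily large. By \ref{entry:set} and \ref{entry:opt}, restricting extensions to be optional removes an equilibrium payoff, contrary to footnote 11 in the 2014 version of \cite{RS}. By \ref{entry:markov} it removes only that one.

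\subsection{Example: a concession}\label{sec:concession}

On any filtered space let
\[
L^1_t=M^1_t=-(1-|t-1|)^+,\qquad F^1_t=1,\qquad L^2_t=F^2_t=M^2_t=-(t\wedge2),
\]
with $M^1_\infty=0$ and $M^2_\infty=-2$. Assumption~\ref{asm:reg} holds. It is subgame perfect that player 2 always stops at once and player 1 never stops. It is also a Nash equilibrium that player 1 stops at $0$ and player 2 never stops. There player 1 ends the game alone with $L^1_0=0<F^1_0$.

No subgame-perfect equilibrium gives player 1 this payoff. The subgame at time $1$ must end immediately, since player 2 can secure $-1$. Where $q=G^1_2(1)<1$, player 1 would thus have to stop and receive at most $q-(1-q)$, whereas never stopping yields at least $q$. So $G^1_2(1)=1$. By time consistency $G^0_2(1)=1$, and player 1 secures the payoff $1$ at time $0$ by never stopping.

\subsection{Dominated plans can be indispensable}\label{sec:dominated}

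A plan is \emph{weakly dominated} if another plan for the same subgame does at least as well against every plan of the opponent, and better against some. The threats in Proposition~\ref{prop:entry} are of this kind. By investing when $X$ reaches $x_2$, firm 2 obtains its highest feasible payoff $F^2_0$ against every plan. A plan that may invest earlier yields less against a rival who never invests. We now construct a game in which such plans cannot be avoided.

There is no uncertainty, i.e., $\Omega$ is a singleton. For $n\ge1$ let
\[
b_n=1+4^{-n},\quad c_n=1+\tfrac32\cdot4^{-n},\quad d_n=1+2\cdot4^{-n},\quad e_n=1+3\cdot4^{-n}.
\]
The blocks $[b_n,e_n]$ are disjoint and decrease to $1$. Let $C_n$ be the middle-thirds Cantor set in $[c_n,d_n]$, and let $C=\{1\}\cup\bigcup_nC_n$. Using a Cantor function on each $C_n$, choose a continuous non-increasing function $g$ on $[0,\infty)$ that is locally constant off $C$, vanishes on $[0,1]$, and has $g(c_n)=-4^{-n}$ and $g(d_n)=-4^{1-n}$. The payoffs of player 1 are
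\[
L^1_t=M^1_t=g(t)-\min\{1,\operatorname{dist}(t,C)\},\qquad F^1_t=g(t)/2,\qquad M^1_\infty=-2 .
\]
For player 2 let $F^2_t=M^2_t=-2$ and $M^2_\infty=1$. Let $L^2_t=t-1$ on $[0,1]$ and
\[
L^2_{b_n}=0,\qquad L^2_{e_n}=1/n,
\]
with affine interpolation between neighbouring nodes and $L^2=1$ after $e_1$. All six functions are bounded and continuous on $[0,\infty)$, we have $M^i_\infty=\lim_{t\to\infty}L^i_t$, and Assumption~\ref{asm:RS} holds. The variation of $L^2$ is infinite immediately after $t=1$.

\begin{theorem}\label{thm:dominated}
In this game the following hold, where $D=[0,d_1]\setminus C$.
\begin{enumerate}
\item\label{dom:exist} There is a subgame-perfect equilibrium.
\item\label{dom:dom} Every plan of player 1 that puts positive probability on $D$ is weakly dominated.
\item\label{dom:all} In every subgame-perfect equilibrium, some plan of player 1 puts positive probability on $D$.
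\end{enumerate}
\end{theorem}

\seeapp

The idea behind \ref{dom:all} is as follows. If player 1 avoids $D$, equilibrium in the $n$th block needs a threat of size at least $1/(6n)$ from player 1, and it rules out any use of $\alpha_1$ there. These threats are not summable. Time consistency then makes player 1 stop for sure at $t=1$, and player 2 would like to stop at the last instant before.

Since $D$ is open in $[0,\infty)$, admitting limits of undominated dates changes nothing. The obstruction is due to subgame perfection, as there is a Nash equilibrium that avoids $D$.\footnote{Let player 2 stop at $1$, and let player 1 randomize over $c_2,c_3,\dots$ with $G_1(c_{n+1})=1/n$. Both receive $0$, the highest payoff of player 1. Every other date gives player 2 a negative payoff, because $L^2\le1/n$ on $(c_{n+1},c_n]$.}

\section{Conclusion}

Under the hypotheses of Theorem~\ref{thm:collapse}, requiring equilibrium at every stopping time does not restrict the timing or the payoffs of Nash equilibria. The equilibria of \cite{RS} are unaffected by this, but an argument for preferring them to other outcomes has to come from elsewhere. In the entry game of Section~\ref{sec:entry}, approximation from discrete time provides one.

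Weak dominance cannot serve as a general substitute, since it conflicts with existence for continuous payoffs. Our example of this conflict has a leader payoff that is not a semimartingale, and it has no public randomization. We do not know whether Assumption~\ref{asm:reg} and continuity of the leader payoffs at infinity guarantee a subgame-perfect equilibrium in undominated plans.

\appendix
\section{Appendix}

Given a plan $(G_j,\alpha_j)$ of the opponent, we associate with player $i$ the process
\begin{equation}\label{eq:Y}
Y_t=\int_{[0,t]}F^i_s\,dG_j(s)+\bigl(1-G_j(t)\bigr)L^i_t,\qquad t\in[0,\infty].
\end{equation}
It is of class (D) by Lemma A.2 in \cite{RS}. To \emph{yield at $\sigma$} means to use the plan $(\ind{t\ge\sigma},\ind{t>\sigma})$ on $\{G_j(\sigma)<1\}$ and never to stop otherwise. The proofs use the elementary facts about plans in Lemma~\ref{lem:plans} and the set $H(\tau)$ from Lemma~\ref{lem:H}.

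\subsection{Proofs}

\begin{proof}[\bf Proof of Proposition \ref{prop:end}]
Let $(\bar G_k^\vartheta,\bar\alpha_k^\vartheta)$, $k=1,2$, be the given equilibrium. We change it only for subgames that begin in a random window $W$. For types $(A_i)$ and $(P)$ the window is $[\tau,\tau')$, with a stopping time $\tau'>\tau$ specified below. For $(B_i)$ and $(J)$ it is $\{\tau\}$. For $(N)$, and on $\{\tau=\infty\}$, it is empty. Given $\vartheta\ge\tau$, we keep the old plans on $\{\vartheta\notin W\}\in\F_\vartheta$. On $\{\vartheta\in W\}$ we use the plans below. Unless stated otherwise, their extensions equal $\bar\alpha^0_k$ after the window.

\medskip\noindent\emph{Type $(A_i)$.}
Write $L^i=N+A$ with a continuous local martingale $N$ and a continuous process $A$ of finite variation. Let $\delta=(L^i_\tau-F^i_\tau)/2>0$ and
\[
z_t=\max_{\tau\le s\le t}\Bigl\{(s-\tau)\vee\Bigl(2-\frac{L^i_s-F^i_s}{\delta}\Bigr)\Bigr\},\qquad \tau'=\inf\{t\ge\tau:z_t=1\}.
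\]
Then $z_\tau=0$, $\tau<\tau'\le\tau+1$, and $L^i-F^i>\delta$ on $W$. The process
\[
\Lambda_t=\frac1\delta\int_\tau^t|dA_s|+\frac{z_t}{1-z_t},\qquad t\in W,
\]
is adapted, continuous and non-decreasing, and it tends to $\infty$ as $t\uparrow\tau'$.

Player $i$ uses $G_i^\vartheta=\ind{t\ge\vartheta}$ and $\alpha_i^\vartheta=1$ on $[\vartheta,\tau')$, except that $\alpha^\vartheta_i(\tau)=0$ if $q>0$. Player $j$ uses $\alpha_j^\vartheta=0$ on $W$ and
\[
G_j^\vartheta(t)=1-(1-q\ind{\vartheta=\tau})e^{-(\Lambda_t-\Lambda_\vartheta)}\ \text{ on }[\vartheta,\tau'),\qquad G_j^\vartheta=1\ \text{ on }[\tau',\infty].
\]
At $\vartheta$ either $a_i=1$, or $a_i=0$ and $L^j_\vartheta=F^j_\vartheta$. In both cases player $j$ receives $F^j_\vartheta$, which is optimal by Lemma~\ref{lem:plans}\,\ref{pl:now}.

Player $i$ receives $Y_\vartheta$. The process $Y$ is continuous after $\vartheta$ and constant after $\tau'$. On $(\vartheta,\tau')$, integration by parts gives
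\[
dY=(1-G_j^\vartheta)\bigl(dN+dA-(L^i-F^i)\,d\Lambda\bigr).
\]
Since $(L^i-F^i)\,d\Lambda\ge|dA|$, it is a local supermartingale of class (D), hence a supermartingale. As $\hat\tau_j\ge\tau'$ and $G_j^\vartheta(\tau'-)=1$, Lemma~\ref{lem:plans}\,\ref{pl:comp} shows that no plan yields more than $Y_\vartheta$.

\medskip\noindent\emph{Type $(B_i)$.}
Let $G_1^\vartheta=G_2^\vartheta=\ind{t\ge\tau}$, $\alpha_i^\vartheta(\tau)=1$ and $\alpha_j^\vartheta(\tau)=0$. After $\tau$ let
\[
\alpha_j^\vartheta=\bar\alpha^0_j+\ind{H(\tau)}\ind{\bar\alpha^0_j=0}.
\]
This process is progressive. Where its value is in $(0,1)$, the process $\bar\alpha_j^0$ is right-continuous and hence positive on a right neighbourhood, so $\alpha_j^\vartheta$ is right-continuous there. By Lemma~\ref{lem:H}, $\hat\tau_j=\tau$, while $\alpha_j^\vartheta$ agrees with $\bar\alpha_j^0$ a.s.\ at every stopping time after $\tau$. Thus $a_i=1$ and $a_j=0$. Player $i$ leads, and both plans are best replies by Lemma~\ref{lem:plans}\,\ref{pl:now}.

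\medskip\noindent\emph{Types $(P)$ and $(J)$.}
Both players use $G_k^\vartheta=\ind{t\ge\vartheta}$. For $(J)$ let $\alpha^\vartheta_1(\tau)=\alpha^\vartheta_2(\tau)=1$. For $(P)$ let $\tau'$ be the minimum of $\tau+1$ and the first time after $\tau$ at which $L^k\le F^k$ for some $k$. On $[\vartheta,\tau')$ use the extensions $\alpha_j^\vartheta=(L^i-F^i)/(L^i-M^i)\in(0,1]$ of Proposition 3.1 in \cite{RS}. In both cases $a_jM^i_\vartheta+(1-a_j)L^i_\vartheta=F^i_\vartheta$ for $i=1,2$. By \eqref{eq:tie} and Lemma~\ref{lem:plans}\,\ref{pl:now}, we have an equilibrium with payoffs $(F^1_\vartheta,F^2_\vartheta)$.

\medskip
In every type, both distribution functions equal $1$ after the window, so the above pairs are plans. It remains to check time consistency for $\vartheta\le\vartheta'$. Where both times lie in $W$, it is clear from the formulas. Where neither does, it is inherited. Where only $\vartheta$ does, we have $G_k^\vartheta(\vartheta'-)=1$, and $\alpha_k^\vartheta(\eta)=\bar\alpha^0_k(\eta)=\bar\alpha_k^{\vartheta'}(\eta)$ for every stopping time $\eta\ge\vartheta'$. Finally, $H(\tau)$ is the only new ingredient that is not optional.
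\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:general}]
\emph{Step 1: choice of types.}
By Lemma~\ref{lem:plans}\,\ref{pl:cont}, the continuations of the Nash plans are an equilibrium at $\tau$ on $R$. Let $v_1,v_2$ be its payoffs. We partition $R$ into events whose types in Proposition~\ref{prop:end} have these payoffs. All processes are evaluated at $\tau$.

Suppose first that $G_1(\tau)=G_2(\tau)=1$, so that there is a tie at $\tau$. By Lemma~\ref{lem:plans}\,\ref{pl:now}, $v_k\ge F^k$ for both $k$.
\begin{itemize}
\item If $v_i>F^i$ for some $i$, then $L^i>F^i$, and $\lambda_j=0$ by the same lemma. Assumption~\ref{asm:reg}\,\ref{asm:tie} gives $M^j<F^j$, so $v_j\ge F^j$ forces $\lambda_M=0$. This is type $(A_i)$ with $q=0$.
\item Otherwise $(v_1,v_2)=(F^1,F^2)$. If $L^i=F^i$ for some $i$, we choose $(B_i)$. If $L^k>F^k$ for both $k$, we choose $(P)$.
\item In the remaining case $L^j<F^j$ for some $j$, and $L^i\ne F^i$. Now $v_j=F^j$ forces $\lambda_j=0$, and then $v_i=F^i$ forces $\lambda_M>0$. Hence $M^j=F^j$, so $L^i<F^i$ by Assumption~\ref{asm:reg}\,\ref{asm:tie}. Then $v_i=F^i$ gives $M^i=F^i$. This is type $(J)$.
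\end{itemize}

Suppose next that $G_j(\tau)<1=G_i(\tau)$. We are in $K_i$, so $L^i\ge F^i$. Let $q<1$ be the conditional probability that $j$ draws the date $\tau$, and let $u=a_iM^j+(1-a_i)L^j$. As $a_j=1$,
\[
v_i=(1-q)L^i+q\bigl(a_iM^i+(1-a_i)F^i\bigr),\qquad v_j=(1-q)F^j+qu .
\]
Player $i$ could yield at $\tau$. Therefore $v_i=(1-q)L^i+qF^i$ and $qa_i(F^i-M^i)=0$. Moreover $v_j=\max\{F^j,u\}$, which gives $v_j=F^j$ and $q(u-F^j)=0$. If $L^i=F^i$, we choose $(B_i)$.

If $L^i>F^i$, we choose $(A_i)$ with this $q$. We have to show that $q>0$ implies $L^j=F^j$. If $q>0$, then $u=F^j>M^j$. Were $a_i>0$, this would give $L^j>F^j$, hence $M^i<F^i$, contradicting $qa_i(F^i-M^i)=0$. So $a_i=0$ and $L^j=u=F^j$.

Outside $R$, on $E_i=\{\tau<\infty,\ G_j(\tau-)<1=G_i(\tau-)\}\subset K_i$, we choose $(A_i)$ with $q=0$ if $L^i>F^i$ and $(B_i)$ if $L^i=F^i$. Where $G_1(\tau-)=G_2(\tau-)=1$, we choose $(N)$. In case \ref{thm:strict} of the theorem no type $(B_i)$ occurs.

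Let $(\tilde G_k^\vartheta,\tilde\alpha_k^\vartheta)_{\vartheta\ge\tau}$ be the plans from Proposition~\ref{prop:end} and $\tilde v_k$ their payoffs at $\tau$. Then
\begin{equation}\label{eq:vtilde}
\tilde v_i=v_i\ \text{ on }R,\qquad \tilde v_i=L^i_\tau\ \text{ on }E_i,\qquad \tilde v_i=M^i_\infty\ \text{ on }\{\tau=\infty\}.
\end{equation}

\medskip\noindent\emph{Step 2: a new Nash equilibrium.}
Let $\alpha_k'=\tilde\alpha_k^\tau$. Let $G_k'=G_k$ before $\tau$ and $G_k'=G_k(\tau-)+(1-G_k(\tau-))\tilde G_k^\tau$ from $\tau$ on. By \eqref{eq:vtilde}, these plans give player $i$ the same expected payoff $\pi_i$ as the original ones. We claim that they are an equilibrium at $0$.

Before $\tau$, the process $Y$ is the same for $G_j$ and $G_j'$. For a stopping time $\sigma$ and an integrable variable $Z$, put
\[
U(\sigma,Z)=E\bigl[Y_\sigma\ind{\sigma<\tau}+Z\ind{\sigma\ge\tau}\bigr],
\]
and let
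\[
Z'=\int_{[0,\tau)}F^i_s\,dG_j(s)+\bigl(1-G_j(\tau-)\bigr)\tilde v_i .
\]
By Lemma~\ref{lem:plans}\,\ref{pl:comp}, it suffices to consider deviations with a distribution function $\ind{t\ge\sigma}$. On $\{\sigma<\tau\}$ such a plan pays at most $Y_\sigma$. On $\{\sigma\ge\tau\}$ it is a plan for the subgame at $\tau$, so it pays at most $Z'$ given $\F_\tau$. We thus have to show $U(\sigma,Z')\le\pi_i$.

Against the original plan of $j$, player $i$ can proceed as follows. On $\{\sigma<\tau\}$, yield at $\sigma$. On $\{\sigma\ge\tau\}\cap R$, use the continuation of the original plan. Otherwise never stop. This shows
\begin{equation}\label{eq:old}
U(\sigma,Z)\le\pi_i\quad\text{for all }\sigma\in\T,
\end{equation}
for an integrable $Z$ that does not depend on $\sigma$ and equals $Z'$ outside $E_i$.

Let $\sigma_n=\inf\{t:G_i(t)\ge1-1/n\}$. Fix $T<\infty$, and let $\sigma_n^T$ equal $\sigma_n$ on $\{\sigma_n\le T\}$ and $\infty$ elsewhere. We apply \eqref{eq:old} to $\sigma\wedge\sigma_n^T$ and let $n\to\infty$. Since $G_i<1$ before $\tau$, we have $\lim_n\sigma_n\ge\tau$. Hence the integrand is eventually $Y_\sigma$ on $\{\sigma<\tau\}$. On $\{\sigma\ge\tau\}$ there are two cases.
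\begin{itemize}
\item If $G_i(\tau-)<1$ or $\tau>T$, then eventually $\sigma_n^T\ge\tau$ and the integrand is $Z$.
\item If $G_i(\tau-)=1$ and $\tau\le T$, then $\sigma_n<\tau$ and $\sigma_n\uparrow\tau$. The integrand tends to $Y_{\tau-}$, which equals $Z'$ by continuity of $L^i$ and \eqref{eq:vtilde}.
\end{itemize}
By uniform integrability, $U(\sigma,Z'\ind{\tau\le T}+Z\ind{\tau>T})\le\pi_i$. Letting $T\to\infty$ proves the claim.

\medskip\noindent\emph{Step 3: all subgames.}
For $\vartheta\in\T$, use the continuations of $(G_k',\alpha_k')$ at $\vartheta$ on $\{\vartheta<\tau\}$, and the plans $(\tilde G_k^{\vartheta\vee\tau},\tilde\alpha_k^{\vartheta\vee\tau})$ on $\{\vartheta\ge\tau\}$. These families are time-consistent by construction. They are an equilibrium on the second event by Proposition~\ref{prop:end}. On the first event $G_k'(\vartheta-)<1$ for both $k$, so they are an equilibrium by Step 2 and Lemma~\ref{lem:plans}\,\ref{pl:cont}. Equivalence follows from \eqref{eq:vtilde}, and the statement on optional extensions from Proposition~\ref{prop:end}.
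\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:collapse}]
We first construct one subgame-perfect equilibrium. Let $S_1=\{L^1\ge F^1\}$ and $S_2=\{L^2\ge F^2\}\setminus S_1$. For $\vartheta\in\T$ put $\rho=\rho_1(\vartheta)\wedge\rho_2(\vartheta)$ and
\begin{equation}\label{eq:base}
G_k^\vartheta=\ind{t\ge\rho},\qquad \alpha_k^\vartheta=\ind{t\ge\rho}\ind{S_k\cup H(\rho)} .
\end{equation}
By Lemma~\ref{lem:H}, $\alpha_k^\vartheta(\eta)=\ind{S_k}(\eta)$ on $\{\eta<\infty\}$ for every stopping time $\eta\ge\vartheta$. So the plans are time-consistent.

Where $\rho<\infty$, we have $\hat\tau_1=\hat\tau_2=\rho$, and $\rho\in S_i$ for exactly one $i$. Then $a_i=1$, $a_j=0$ and $L^i_\rho\ge F^i_\rho$, so the plans are an equilibrium at $\rho$ by Lemma~\ref{lem:plans}\,\ref{pl:now}. On $\{\vartheta<\rho\}$ the payoffs at $\rho$ are $(F^1_\rho,F^2_\rho)$, by continuity or by the convention at $\infty$. Stopping at $\sigma<\rho$ gives player $k$ only $L^k_\sigma<E[F^k_\rho\mid\F_\sigma]$, by Assumption~\ref{asm:wait}. Hence \eqref{eq:base} is subgame perfect.

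Now take any Nash equilibrium. By Theorem~\ref{thm:general}, it remains to show that $L^i_\tau\ge F^i_\tau$ on $K_i$. Let $\sigma\in\T$, $\rho=\rho_i(\sigma)$ and $D_\sigma=\{\sigma<\rho,\ G_j(\sigma)<1\}\in\F_\sigma$. On this event $L^i_\rho=F^i_\rho$. With $\eta_x=\inf\{t:G_j(t)\ge x\}$ we obtain
\begin{equation}\label{eq:wait}
Y_\rho-Y_\sigma=\int_{(\sigma,\infty]}\bigl(F^i_{s\wedge\rho}-L^i_\sigma\bigr)\,dG_j(s)=\int_{G_j(\sigma)}^1\bigl(F^i_{(\eta_x\vee\sigma)\wedge\rho}-L^i_\sigma\bigr)\,dx .
\end{equation}
Assumption~\ref{asm:wait} and Fubini's theorem give $E[Y_\rho\mid\F_\sigma]>Y_\sigma$ on $D_\sigma$.

Let $\sigma_x=\inf\{t:G_i(t)\ge x\}$. By Lemma~\ref{lem:plans}\,\ref{pl:comp}, the plan $(\ind{t\ge\sigma_x},\alpha_i)$ is a best reply for almost every $x$, and it pays at most $Y_{\sigma_x}$ on $D_{\sigma_x}$. Yielding at $\rho_i(\sigma_x)$ would be strictly better on that event. Thus $P(D_{\sigma_x})=0$ along a sequence $x\uparrow1$. On $K_i$ we have $\sigma_x\uparrow\tau$ and $G_j(\sigma_x)<1$. So $L^i_{\sigma_x}\ge F^i_{\sigma_x}$ along the sequence, and continuity completes the proof.
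\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:entry}]
Write $\tau_y(\vartheta)=\inf\{t\ge\vartheta:X_t\ge y\}$ and $\tau_y=\tau_y(0)$. We begin with bounds on the payoffs. The supermartingale $F^2$ dominates $L^2$ and $M^2$, so firm 2 never gets more than $F^2_\vartheta$. The positive martingale $e^{-rt}X_t^\beta\varphi(x^M)$ dominates $L^1$, $F^1$ and $M^1$, so firm 1 never gets more than $X_0^\beta\varphi(x^M)$ at time $0$. Conversely, where $L^i_\vartheta<F^i_\vartheta$, firm $i$ secures $F^i_\vartheta$ by yielding at $\rho=\rho_i(\vartheta)$. Indeed, $Y_\rho=\int F^i_{s\wedge\rho}\,dG_j(s)$, and $F^i$ is a martingale up to $\rho$.

\medskip\noindent\ref{entry:markov}
Let $\ell^y$ be the semimartingale local time of $X$ at $y$, and let
\[
d\Lambda_t=\frac{(rI_1-mX_t)^+\ind{X_t>y}\,dt+\frac12y^\beta\varphi'(y)\,d\ell^y_t}{l_1(X_t)-f_1(X_t)} .
\]
The numerator is non-negative and carried by $\{y\le X\le x^M\}$, where the denominator is bounded away from zero. Firm 1 uses $G_1^\vartheta=\ind{t\ge\tau_y(\vartheta)}$. Firm 2 uses $G_2^\vartheta(t)=1-e^{-(\Lambda_t-\Lambda_\vartheta)}$ on $[\vartheta,\tau_{x_2}(\vartheta))$ and $G_2^\vartheta=1$ afterwards. These plans are time-consistent.

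If $X_\vartheta\ge x_2$, both firms invest at once, which is an equilibrium because $M^k_\vartheta=F^k_\vartheta$. Otherwise firm 1 leads at $\tau_y(\vartheta)$, and firm 2 obtains its upper bound $F^2_\vartheta$. For firm 1 let $w(x)=x^\beta\varphi(x\vee y)\ge l_1(x)$. Up to $\tau_{x_2}(\vartheta)$, the It\^o--Tanaka formula shows that $e^{-rt}w(X_t)$ has the finite variation part
\[
e^{-rt}\bigl((rI_1-mX_t)\ind{X_t>y}\,dt+\tfrac12y^\beta\varphi'(y)\,d\ell^y_t\bigr).
\]
Define $\hat Y\ge Y$ as in \eqref{eq:Y}, with $e^{-rt}w(X_t)$ in place of $L^1_t$. It has no jump at $\tau_{x_2}(\vartheta)$, as $w(x_2)=f_1(x_2)$, and it is constant afterwards. Before that time its finite variation part is
\[
-\bigl(1-G_2^\vartheta(t)\bigr)e^{-rt}(mX_t-rI_1)^+\ind{X_t>y}\,dt,
\]
because $w(X)=l_1(X)$ where $\Lambda$ increases. So $\hat Y$ is a supermartingale of class (D). By Lemma~\ref{lem:plans}\,\ref{pl:comp}, no plan gives firm 1 more than $\hat Y_\vartheta=e^{-r\vartheta}w(X_\vartheta)$, which is its payoff from leading at $\tau_y(\vartheta)$.

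\medskip\noindent\ref{entry:set}
By the bounds above, all Nash payoffs lie in the stated set. Part \ref{entry:markov} attains all of it except the left endpoint. The equilibrium \eqref{eq:base} attains that point.

\medskip\noindent\ref{entry:opt}
Consider a subgame-perfect equilibrium in which firm 1 gets $F^1_0$, and let $\rho=\tau_{x^P}$. For $y\in(x^P,x^M]$, yielding at $\tau_y$ pays
\[
F^1_0+E\bigl[(1-G^0_2(\tau_y))(L^1_{\tau_y}-F^1_{\tau_y})\bigr].
\]
Hence $G^0_2(\tau_y)=1$. As $\tau_y\downarrow\rho$ a.s.\ for $y\downarrow x^P$, also $G_2^0(\rho)=1$, and the game ends by $\rho$.

On $[0,\rho]$ each $F^k$ is a martingale that dominates $L^k$ and $M^k$. At finite times these inequalities are strict, with the one exception $L^1_\rho=F^1_\rho$. Since each firm obtains $F^k_0$, nobody invests before $\rho$, and firm 1 leads for sure at $\rho$ when $\rho<\infty$. It does so in a tie, so \eqref{eq:tiebound} gives $a_2=0$ and thus $\hat\tau_2=\rho$.

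It follows that the random set $\{\alpha_2^0>0,\ X<x_2\}$ is non-empty with positive probability. If $\alpha_2^0$ were optional, the section theorem \citep[Theorem IV.84]{DM} would give a stopping time $\eta$ that lies in this set with positive probability. There $\alpha_2^\eta(\eta)>0$ by time consistency. So the subgame at $\eta$ ends at once, and by \eqref{eq:tiebound} firm 2 is not sure to be the follower. It gets less than $F^2_\eta$, which it could secure. This is a contradiction.

\medskip\noindent\ref{entry:disc}
At a date with $X<I_2/\kappa$, investing gives firm 2 a negative payoff whatever firm 1 does, while never investing gives a non-negative one. So firm 2 waits at such dates in every subgame-perfect equilibrium. Let $\tau^h$ be the first date of the grid with $X\ge x^M$. Firm 1 can invest then if $X_{\tau^h}<I_2/\kappa$, and never invest otherwise. This secures
\[
E\bigl[L^1_{\tau^h}\ind{\tau^h<\infty,\,X_{\tau^h}<I_2/\kappa}\bigr],
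\]
where the integrand is non-negative. We have $x^M<I_2/\kappa$. Also $\tau^h\to\tau_{x^M}$ a.s., since $X$ exceeds $x^M$ on open intervals arbitrarily soon after reaching it. By Fatou's lemma, the lower limit of the payoffs is at least $X_0^\beta\varphi(x^M)$. This is also the upper bound found above.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:dominated}]
If the game ends at a finite time, the payoffs are $(F^1,L^2)$ when player 2 leads and $(L^1,-2)$ otherwise. Note that $L^1\le g\le F^1$, that $F^1$ is non-increasing, and that $-1\le L^2\le1$.

\medskip\noindent\ref{dom:exist}
In the subgame at $s$, for $s\le t<\infty$, let $G_2^s(t)=1$, $\alpha_2^s(t)=\ind{t\ne1}$, $\alpha_1^s(t)=0$ and
\[
G_1^s(t)=\begin{cases}1&\text{if }s\le1\le t,\\ 1-\exp\bigl(-\int_s^t|dL^2|\bigr)&\text{otherwise.}\end{cases}
\]
These plans are time-consistent. If $s\ne1$, player 2 leads at once, and player 1 cannot gain by Lemma~\ref{lem:plans}\,\ref{pl:now}. The process $Y$ of player 2 is non-increasing because $L^2-F^2\ge1$, so player 2 cannot gain either. If $s=1$, then $a_1=1$ and $a_2=0$. Player 1 leads, and this is an equilibrium by Lemma~\ref{lem:plans}\,\ref{pl:now} since $L^1_1=F^1_1$.

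\medskip\noindent\ref{dom:dom}
Suppose $G_1$ puts mass on a component of $D$ with right endpoint $c\in C$. Move that mass to $c$. If $G_1(c-)=1$, also replace $\alpha_1$ by $0$. The result is a plan, and the payoffs from all other dates that $G_1$ uses are unchanged.

Consider a date $s$ that has been moved, and a date $u$ of the opponent. If $u\le s$, the new payoff is $F^1_u$ and the old one is at most that. If $u>s$, the old payoff is $L^1_s<g(c)$, and the new one is at least $g(c)$. So the new plan is never worse, and it is better against an opponent who never stops.

\medskip\noindent\ref{dom:all}
Suppose that in some subgame-perfect equilibrium no $G_1^s$ puts mass on $D$. By time consistency, $\alpha_1(t)=\alpha_1^s(t)$ does not depend on $s\le t$. It vanishes on $D$, since $\alpha_1(t)>0$ requires $G_1^t(t)=1$. We repeatedly use that, by Lemma~\ref{lem:plans}\,\ref{pl:comp}, a player puts no mass on dates that are not optimal.

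Fix $n\ge2$. On $[b_n,e_n]$ the function $L^2$ increases strictly and $F^1>L^1$. Choose $\varepsilon>0$ such that $F^1_u>L^1_t$ whenever $t,u\in[s,s+\varepsilon]$ for some $s\in[b_n,e_n]$. For $s\in[b_n,e_n]$ and finite $t$ we have two observations.
\begin{itemize}
\item[(a)] If $G_2^s(s+\varepsilon)=1$, then player 2 leads for sure in the subgame at $s$. Otherwise player 1 would gain by never stopping.
\item[(b)] If $s\notin C$, then $G_1^s(t)=1$ implies $G_2^s(t)=1$, and $G_1^s(t-)=1$ implies $G_2^s(t-)=1$. Indeed, player 2 can lead at $s$ and therefore avoids dates that surely pay $-2$.
\end{itemize}

\noindent\emph{Step 1: $\alpha_1$ is positive at only finitely many points of $[b_n,e_n]$.}
Otherwise there are two such points with $t_1<t_2\le t_1+\varepsilon$. Pick $s\in(t_1,t_2)\setminus C$. Then $G_1^s(t_2)=1$, so $G_2^s(t_2)=1$ by (b), and $G_2^{t_1}(t_2)=1$ by time consistency. By (a), player 2 leads for sure in the subgame at $t_1$. But player 1 draws the date $t_1$ there and has $a_1>0$, which contradicts \eqref{eq:tiebound}.

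\medskip\noindent\emph{Step 2: $G_1^{b_n}(e_n)<1$, and hence $\alpha_1=0$ on $[b_n,e_n]$.}
Otherwise let $t\in C_n$ be the first time at which $G_1^{b_n}$ equals $1$. We claim that
\begin{equation}\label{eq:before}
G_2^s(t-)=1\quad\text{for all }s\in[b_n,t).
\end{equation}
If $G_1^{b_n}(t-)=1$, this follows from (b) for $s\notin C$, and then for all $s$ by time consistency. If $G_1^{b_n}(t-)<1$, then $G_1^s$ jumps to $1$ at $t$, and $a_1>0$ there by Step 1. So every date from $t$ on pays player 2 less than $Y_{t-}$, a value that can be approached by yielding just before $t$. This proves \eqref{eq:before}.

Fix $s\in[b_n,t)$ with $t-s\le\varepsilon$. By \eqref{eq:before} and (a),
\begin{equation}\label{eq:leads}
\text{player 2 leads for sure in the subgame at every }s'\in[s,t).
\end{equation}
In particular $G_1^s$ has no atom at any $s'\in[s,t)$, because $a_1=1$ before $t$. Also, $G_1^s$ cannot vanish on all of $[s,t)$. If it did, no date before $t$ would be optimal for player 2, as $L^2$ increases strictly, and this would contradict \eqref{eq:before}.

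Hence there is $u'\in(s,t)\setminus C$ with $G_1^s(u')>0$. Let $u\in(s,u')$ be the last point of the support of $dG_1^s$ before $u'$. Then $G_1^s$ is constant and less than $1$ on $[u,u']$, so the process $Y$ of player 2 satisfies $Y_u<Y_{u'}$. By continuity, $Y<Y_{u'}$ on $[s',u]$ for some $s'\in(s,u)$. Passing to the subgame at $s'$ changes $Y$ only by an increasing affine map. Therefore $G_2^{s'}(u)=0$. But $G_1^{s'}(u)>0$, since $u$ lies in the support and $(u,u']$ carries no mass. So player 1 leads with positive probability, contradicting \eqref{eq:leads}.

\medskip\noindent\emph{Step 3: $G_1^{c_n}(e_n)\ge1/(6n)$.}
In the subgame at $c_n$, player 1 can secure $L^1_{c_n}=-4^{-n}$. If $G_2^{c_n}(d_n)=0$, every date after $d_n$ would pay player 1 at most $F^1_{d_n}=-2\cdot4^{-n}$. Then $G_1^{c_n}(d_n)=1$, contradicting Step 2. So some date $u\in[c_n,d_n]$ is optimal for player 2. By Step 2 and Lemma~\ref{lem:plans}, this player's process $Y$ then satisfies $Y_u\ge Y_{e_n}$.

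Let $p\le G_1^{c_n}(e_n)$ be the probability that player 1 draws a date in $(u,e_n]$, given a date after $u$. The last inequality gives
\[
\frac1{2n}\ge L^2_u\ge\frac{1-p}{n}-2p\ge\frac1n-3p ,
\]
so $p\ge1/(6n)$.

\medskip\noindent\emph{Step 4.}
By time consistency and Step 3,
\[
1-G_1^1(e_N)\le\prod_{n\ge N}\Bigl(1-\frac1{6n}\Bigr)=0\qquad\text{for every }N\ge2 .
\]
Right-continuity gives $G_1^1(1)=1$. Since $[0,1)\subset D$, it follows that $G_1^0=\ind{t\ge1}$. By Step 2, $\alpha_1=0$ on $(1,e_2]$, so $a_1>0$ in a tie at time $1$.

In the subgame at $0$, player 2 therefore gets $t-1$ from a date $t<1$, at most $-2a_1<0$ from the date $1$, and $-2$ from any later date. The supremum $0$ is not attained, so player 2 has no best reply. This is a contradiction.
\end{proof}

\subsection{Technical results}

For a stopping time $\eta\ge\vartheta$, the \emph{continuation} at $\eta$ of a plan $(G,\alpha)$ is defined on $\{G(\eta-)<1\}$. It consists of $\ind{t\ge\eta}(G-G(\eta-))/(1-G(\eta-))$ and of $\alpha$, which vanishes before $\eta$ on that event. The next lemma collects standard consequences of the definitions. Similar statements are in Section 3 of \cite{RS} and in Lemma 3.1 of \cite{StegSym}.

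\begin{lemma}\label{lem:plans}
Fix $\vartheta\in\T$ and a plan $(G_j,\alpha_j)$ for the subgame at $\vartheta$, and define $Y$ by \eqref{eq:Y}.
\begin{enumerate}
\item\label{pl:yield} Yielding at a stopping time $\sigma\ge\vartheta$ pays player $i$ exactly $Y_\sigma$, state by state.
\item\label{pl:comp} Let $(G_i,\alpha_i)$ be a plan and $\sigma_x=\inf\{t:G_i(t)\ge x\}$. Its payoff is the average over $x\in(0,1)$ of the payoffs of the plans $(\ind{t\ge\sigma_x},\alpha_i)$. If it is a best reply, then so are almost all of these. A plan $(\ind{t\ge\sigma},\alpha_i)$ pays at most $Y_\sigma$ in every state, except possibly where $\sigma=\hat\tau_j$, $\Delta G_j(\sigma)>0$ and $L^i_\sigma>F^i_\sigma$ hold together.
\item\label{pl:now} On $\{\vartheta<\infty,\ G_j(\vartheta)=1\}$, the payoff from a best reply is $\max\{F^i_\vartheta,u\}$, where $u=a_jM^i_\vartheta+(1-a_j)L^i_\vartheta$. If $u>F^i_\vartheta$, every best reply leads to a tie with $\lambda_j=0$.
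\item\label{pl:cont} If two plans are an equilibrium at $\vartheta$, then their continuations at $\eta\ge\vartheta$ are an equilibrium at $\eta$ on $\{G_1(\eta-)<1,\ G_2(\eta-)<1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The value $Y_t$ is the payoff from the date $t$ if player $j$ leads in a tie.

\ref{pl:yield} On $\{G_j(\sigma)<1\}$, a tie at $\sigma$ has $a_i=0$ and $a_j=1$, so $j$ leads. On the complement, never stopping pays $\int F^i\,dG_j=Y_\sigma$.

\ref{pl:comp} If $\alpha_i(t)>0$, then $t\ge\sigma_x$, so each of the pairs is a plan. Ties are resolved by the extensions alone, and $\sigma_x$ has the distribution $G_i$ when $x$ is uniform. This gives the average, by Fubini's theorem and Lemma A.2 in \cite{RS}. The statement on best replies follows. The payoff from the date $\sigma$ can exceed $Y_\sigma$ only if a tie has positive probability, $\lambda_i>0$ and $L^i_\sigma>F^i_\sigma$. By \eqref{eq:tiebound}, $\lambda_i>0$ requires $a_j<1$, hence $\sigma=\hat\tau_j$.

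\ref{pl:now} Dates after $\vartheta$ pay $F^i_\vartheta$, and the plan $(\ind{t\ge\vartheta},\ind{t\ge\vartheta})$ pays $u$. Any tie pays at most $\lambda_jF^i_\vartheta+(1-\lambda_j)\max\{F^i_\vartheta,u\}$. This follows from \eqref{eq:tiebound} if $L^i_\vartheta\ge M^i_\vartheta$, and from $M^i\le F^i$ otherwise.

\ref{pl:cont} State by state, the payoff is the part collected before $\eta$, plus $(1-G_1(\eta-))(1-G_2(\eta-))$ times the payoff of the continuations. The first part depends only on the plans before $\eta$. A profitable deviation at $\eta$, on an event where the factor is positive, could thus be pasted into the original plan and would be profitable at $\vartheta$.
\end{proof}

\begin{lemma}\label{lem:H}
Let $B$ be an $(\F_t)$-Brownian motion and $\tau\in\T$. Let $H(\tau)$ be the set of points of $Z=\{t\in[\tau,\infty):B_t=B_\tau\}$ that are isolated in $Z$ from the right. Then $H(\tau)$ is progressive, $P(\eta\in H(\tau))=0$ for every $\eta\in\T$, and $\inf H(\tau)=\tau$ a.s.
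\end{lemma}

\begin{proof}
We have $\ind{H(\tau)}(t)=\ind{Z}(t)\bigl(1-\limsup_{s\downarrow t,\,s>t}\ind{Z}(s)\bigr)$. The upper limit from the right of a progressive process is progressive \citep[Theorem IV.33]{DM}, which proves the first claim. By the strong Markov property, $B$ returns to $B_\eta$ arbitrarily soon after $\eta$, a.s.\ on $\{\eta<\infty\}$. This proves the second claim. It also shows that $Z$ accumulates at $\tau$ from the right on $\{\tau<\infty\}$. As $Z$ is closed and has no interior, the left endpoints of its complementary intervals accumulate at $\tau$ as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Blume(2003)]{Blume}
Blume, A. (2003). Bertrand without fudge. {\em Econ.\ Lett.}~78, 167--168.

\bibitem[Christensen and Oli\'u(2026)]{CO}
Christensen, S. and F.~Oli\'u (2026). Symmetric multiplayer preemption games for diffusions with absolutely continuous and singular stopping. arXiv:2612.01589.

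\bibitem[D\'ecamps et~al.(2022)]{DGM22}
D\'ecamps, J.-P., F.~Gensbittel, and T.~Mariotti (2022). Mixed-strategy equilibria in the war of attrition under uncertainty. arXiv:2210.08848.

\bibitem[D\'ecamps et~al.(2024)]{DGM24}
D\'ecamps, J.-P., F.~Gensbittel, and T.~Mariotti (2024). Mixed Markov-perfect equilibria in the continuous-time war of attrition. arXiv:2407.04878.

\bibitem[Dellacherie and Meyer(1978)]{DM}
Dellacherie, C. and P.-A. Meyer (1978). {\em Probabilities and Potential}. Amsterdam: North-Holland.

\bibitem[Fudenberg and Tirole(1985)]{FT}
Fudenberg, D. and J.~Tirole (1985). Preemption and rent equalization in the adoption of new technology. {\em Rev.\ Econ.\ Stud.}~52, 383--401.

\bibitem[Hamad\`ene and Zhang(2010)]{HZ}
Hamad\`ene, S. and J.~Zhang (2010). The continuous time nonzero-sum Dynkin game problem and application in game options. {\em SIAM J.\ Control Optim.}~48, 3659--3669.

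\bibitem[Hendricks and Wilson(1992)]{HW}
Hendricks, K. and C.~Wilson (1992). Equilibrium in preemption games with complete information. In M.~Majumdar (Ed.), {\em Equilibrium and Dynamics: Essays in Honour of David Gale}, pp.~123--147. Basingstoke: Macmillan.

\bibitem[Pawlina and Kort(2006)]{PK}
Pawlina, G. and P.~M. Kort (2006). Real options in an asymmetric duopoly: Who benefits from your competitive disadvantage? {\em J.\ Econ.\ Manage.\ Strategy}~15, 1--35.

\bibitem[Rapsch(2025)]{Rapsch}
Rapsch, E.~E. (2025). On the foundations of dynamic games and probability: Decision making in stochastic extensive form. arXiv:2508.04752.

\bibitem[Riedel and Steg(2014)]{RS}
Riedel, F. and J.-H. Steg (2014). Subgame-perfect equilibria in stochastic timing games. arXiv:1409.4597. Revised version in {\em J.\ Math.\ Econ.}~72 (2017), 36--50.

\bibitem[Simon and Stinchcombe(1995)]{SS}
Simon, L.~K. and M.~B. Stinchcombe (1995). Equilibrium refinement for infinite normal-form games. {\em Econometrica}~63, 1421--1443.

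\bibitem[Steg(2015)]{StegSym}
Steg, J.-H. (2015). Symmetric equilibria in stochastic timing games. arXiv:1507.04797, version of May 2018.

\bibitem[Steg(2018a)]{StegDGA}
Steg, J.-H. (2018a). On preemption in discrete and continuous time. {\em Dyn.\ Games Appl.}~8, 918--938.

\bibitem[Steg(2018b)]{StegGEB}
Steg, J.-H. (2018b). Preemptive investment under uncertainty. {\em Games Econ.\ Behav.}~110, 90--119.

\end{thebibliography}

\end{document}
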